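\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bbE{\mathbb E}\def\bbP{\mathbb P}\def\bbQ{\mathbb Q}
\def\bbR{\mathbb R}\def\bbZ{\mathbb Z}
\def\BX{\mathbf X}\def\cX{\mathcal X}\def\cG{\mathcal G}\def\cB{\mathcal B}
\def\rB{\mathrm B}\def\tL{\mathtt L}\def\eps{\varepsilon}
\DeclareMathOperator{\var}{var}\DeclareMathOperator{\Var}{Var}

\title{\bf The range of the secondary weighted entropy rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a multiplicative weight function with one-digit factor $\varphi^t$, the weighted entropy of $n$ digits of a positive finite Markov chain behaves like $\rB_1(t)\,n\,e^{n\rB_0(t)}$. Suhov and Stuhl call $\rB_0$ the \emph{primary} and $\rB_1$ the \emph{secondary} rate. For two non-Markovian classes we find all functions that occur as $\rB_1$ on a compact interval of positive $t$, the alphabet and $\varphi$ being free to vary. For finite-alphabet processes with positive conditional probabilities of continuity rate $O(n^{-\theta})$, $\theta>1$, these are exactly the positive functions of H\"older--Zygmund class $\mathcal C^{2\theta-2}$. Under summable variations they are exactly the positive continuous functions. Each of them occurs together with every primary rate of the same class, including that of a fair coin. For finitely dependent processes with densities relative to a finite measure, and bounded $\log\varphi$, the primary rate is always analytic, and the secondary rates are exactly the upper semicontinuous functions with values in $[-\infty,\infty)$.
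\end{abstract}

\section{Introduction}

Our aim is to find out what remains of the Markovian theory of the secondary weighted entropy rate when the memory of the process is infinite. Weighted entropy rates were introduced by Suhov and Stuhl \cite{SS}; see also \cite{KSS}.

Let $\BX=(X_i,i\in\bbZ)$ be a stationary random process (RP) with law $\bbP$ and values in a space $\cX$ carrying a reference measure $\nu$. In Sections 3 and 4, $\cX$ is finite and $\nu$ is the counting measure. Let $f_n$ be the probability mass/density function (PM/DF) of $\BX_0^{n-1}=(X_0,\dots,X_{n-1})$ relative to $\nu^n$. Fix a one-digit weight function (WF) $\varphi=e^\xi$, with $\xi$ bounded and non-constant, and put $S_n=\sum_{0\le i<n}\xi(X_i)$. The multiplicative WF generated by $\varphi^t$ is $e^{tS_n}$. Its mean and the corresponding weighted entropy (WE) are
\begin{equation}
Z_n(t)=\bbE\,e^{tS_n},\qquad H_n(t)=-\bbE\big[e^{tS_n}\log f_n(\BX_0^{n-1})\big].
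\end{equation}
The primary and secondary rates are
\begin{equation}\label{rates}
\rB_0(t)=\lim_{n\to\infty}\frac1n\log Z_n(t),\qquad
\rB_1(t)=\lim_{n\to\infty}\frac{H_n(t)}{n\,e^{n\rB_0(t)}}.
\end{equation}
When $0<\rB_1<\infty$, we also have $\rB_0=\lim n^{-1}\log H_n$, which is the definition in \cite{SS}.

In \cite[Section 4.2]{SS} both rates are obtained for Markov chains from the Krein--Rutman theorem. That section ends by proposing an extension based on Gibbs measures and on control of the conditional PM/DF given the infinite past. For a positive finite chain both rates are analytic in $t$. This persists when the dependence on the past decays exponentially, cf.\ \cite{Ru}. We show that under slower decay the secondary rate retains positivity and a definite amount of smoothness, and no other property. In particular, it can be nowhere differentiable on an interval where the primary rate coincides with that of an IID process.

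The closest earlier work concerns the primary rate, which is a pressure. Dobrushin \cite{Do} and Cassandro--Olivieri \cite{CO} proved its analyticity for classes of slowly decaying interactions. Dobrushin--Martirosyan \cite{DM} showed that many-body terms can destroy analyticity; see also \cite{EF}. Kucherenko--Quas \cite{KQ} realised every function obeying the evident convexity and growth restrictions as the pressure of a continuous potential. See \cite{HLT} for further realisation results and \cite{MP} for restrictions in the H\"older case. These results say nothing about the factor in front of the exponential, and we know of no description of the functions it can equal.

Several ideas are borrowed. The correspondence between a sample of size $n$ and a resolution $n^{-1/2}$ in the parameter underlies the Bernoulli factories of Keane--O'Brien \cite{KO} and Holtz--Nazarov--Peres \cite{HNP}. We remove bias by combining several sample sizes, as Butzer \cite{Bu} did for Bernstein polynomials, and we correct errors scale by scale in the manner of Nash and Moser. The device specific to the secondary rate is a difference of two delayed copies of one statistic. Its effect cancels inside the weighted string and survives where the weighting begins.

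Section 2 introduces the classes of RPs and states the results. Section 3 establishes the regularity of $\rB_1$, and Section 4 constructs RPs with a prescribed $\rB_1$. Section 5 treats finitely dependent RPs.

\section{Classes of processes and of rates}

Fix an interval $J=[t_-,t_+]$ with $0<t_-<t_+<\infty$. The symbol $\|\cdot\|$ denotes the supremum norm.

Let $\cX$ be finite. A \emph{kernel} is a strictly positive continuous function $g(x_0|x_{-\infty}^{-1})$ with $\sum_{x_0}g=1$. Set
\[
\var_kF=\sup\big\{|F(x)-F(y)|:\ x_{-k}^0=y_{-k}^0\big\},\qquad
V(g)=\|\log g\|+\sum_{k\ge0}\var_k\log g .
\]
The kernel has \emph{summable variations} if $V(g)<\infty$. It is then the conditional PM/DF of a unique stationary RP \cite{Wa}. It has \emph{order at most $n$} if $\var_ng=0$.

A \emph{gauge} is a positive summable sequence $\delta=(\delta_j,j\ge0)$ with $\kappa\le\delta_{j+1}/\delta_j\le2$ for some $\kappa\in(0,1)$. Let $\cG(\delta)$ be the class of RPs, over all finite alphabets, whose kernels satisfy
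\begin{equation}
\var_{4^j}\log g=O(4^{-j}\delta_j).
\end{equation}
Such kernels have summable variations. For a summable sequence $\eps=(\eps_j)$, let $\cB(\eps)$ consist of the functions on $J$ of the form
\begin{equation}\label{B}
F=\sum_{j\ge0}F_j,\qquad F_j\in C^\infty(J),\qquad \|F_j^{(k)}\|\le C_k2^{jk}\eps_j\quad(j,k\ge0).
\end{equation}
For $\eps_j=2^{-sj}$ this is the Littlewood--Paley description of the H\"older--Zygmund space $\mathcal C^s(J)$ \cite{Tr}, which is the usual H\"older space when $s$ is not an integer.

If $F\in\cB(\eps)$ and $\Phi$ is smooth near the range of $F$, then $\Phi(F)\in\cB(\eps)$. Indeed, with $F_{<j}=\sum_{i<j}F_i$, the increments $F_j\int_0^1\Phi'(F_{<j}+sF_j)\,ds$ obey the bounds in \eqref{B} for large $j$. By polarisation, $\cB(\eps)$ is also closed under products.

\medskip
(A) For RPs with summable variations the result is as follows.

\begin{theorem}\label{main}
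Let $\delta$ be a gauge, $\BX\in\cG(\delta)$, and let $\varphi>0$ be a non-constant WF.
\begin{description}
\item[\rm(I)] The rates \eqref{rates} exist. On $J$, the rate $\rB_1$ is positive and belongs to $\cB(\delta)$.
\item[\rm(II)] For every positive $F\in\cB(\delta)$ there are an RP $\BX'\in\cG(\delta)$, possibly on another finite alphabet, and a non-constant WF $\varphi'>0$, such that on $J$ the pair $(\BX',\varphi')$ has the same primary rate as $(\BX,\varphi)$ and has secondary rate $F$.
\end{description}
\end{theorem}

\begin{corollary}\label{cor}
{\rm(a)} For $\theta>1$, the secondary rates on $J$ of finite-alphabet RPs whose kernels satisfy $\var_n\log g=O(n^{-\theta})$ are exactly the positive functions in $\mathcal C^{2\theta-2}(J)$.

{\rm(b)} For kernels with summable variations they are exactly the positive continuous functions on $J$.

In both cases, each of these functions occurs with each primary rate of the class.
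\end{corollary}

\begin{proof}
For (a), take $\delta_j=4^{-(\theta-1)j}$. For (b), note that a non-zero summable sequence $\eps_j\ge0$ is dominated by the gauge $\delta_j=\sum_i2^{-|i-j|}\eps_i$. If $V(g)<\infty$, then $4^j\var_{4^j}\log g$ is summable. A continuous $F$ is a sum of trigonometric polynomials with summable norms. Assign them to distinct indices $j$ such that $2^j$ exceeds the degree. Bernstein's inequality then gives \eqref{B} with a summable $\eps$. Apply Theorem \ref{main} with a gauge dominating both sequences.
\end{proof}

Thus $\theta=3/2$ is the exact threshold for differentiability. Above it $\rB_1$ is always $C^1$. At $\theta=3/2$ it can be a nowhere differentiable Weierstrass function on $J$, while $\rB_0(t)=\log\cosh t$ there.

\medskip
(B) An RP is \emph{$k$-dependent} if $(X_i,i\le0)$ and $(X_i,i>k)$ are independent.

\begin{theorem}\label{findep}
\begin{description}
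\item[\rm(I)] Let $\cX$ be a standard Borel space, $\nu$ a finite measure, and $\BX$ a stationary $k$-dependent RP with PM/DFs $f_n$. Let $\xi$ be bounded and measurable. Then both rates exist for all real $t$. The rate $\rB_0$ is real-analytic, and $\rB_1:\bbR\to[-\infty,\infty)$ is upper semicontinuous.
\item[\rm(II)] Let $F:\bbR\to[-\infty,\infty)$ be upper semicontinuous and bounded above. There are a compact metric space $\cX$ with a finite measure $\nu$, a stationary $1$-dependent RP with PM/DFs, and a function $\xi$ with values $\pm1$, for which $\rB_0(t)=\log\cosh t$ and $\rB_1(t)=F(t)$ for all $t$.
\end{description}
\end{theorem}

An upper semicontinuous $F:J\to[-\infty,\infty)$ is bounded above and can be extended by $-\infty$. So Theorem \ref{findep} also describes the secondary rates on $J$ exactly.

\section{Rates under summable variations}

\subsection{A general statement}

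Let $V(g)\le V$. On continuous functions of the past $x$, define
\[
(\tL_tF)(x)=\sum_{y\in\cX}g(y|x)e^{t\xi(y)}F(xy).
\]
We use Ruelle's operator theorem for summable variations \cite{Wa}. It states that there is a unique triple consisting of a real number $\Lambda(t)$, a continuous $h_t>0$ and a probability measure $\rho_t$ with
\[
\tL_th_t=e^{\Lambda}h_t,\qquad\rho_t\tL_t=e^\Lambda\rho_t,\qquad\rho_t(h_t)=1,
\]
and that $e^{-n\Lambda}\tL_t^nF\to\rho_t(F)h_t$ uniformly for each continuous $F$. The measure $\bbQ_t=h_t\rho_t$ defines a stationary RP, and $\bbQ_0=\bbP$.

Write $g(\omega|x)$ for the probability of a word $\omega$ after the past $x$, and $S(\omega)$ for the sum of $\xi$ along $\omega$. A change of $x$ alters $g(\omega|x)$, and hence $\tL_t^n1(x)$ and $h_t(x)$, by a factor of at most $e^V$. Therefore, with $C_0=e^{3V}$,
\begin{equation}\label{QB}
\bbQ_t(\omega|x)=g(\omega|x)\,e^{tS(\omega)-|\omega|\Lambda(t)}\frac{h_t(x\omega)}{h_t(x)},
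\qquad C_0^{-1}\le\frac{\bbQ_t(\omega|x)}{\bbQ_t(\omega)}\le C_0 .
\end{equation}
Put
\[
A(t)=\bbP(h_t)=\lim_{n\to\infty}Z_n(t)e^{-n\Lambda(t)},\qquad a=\log A,\qquad\Theta(t)=-\bbQ_t(\log g)>0.
\]

\begin{lemma}\label{basic}
We have $\rB_0=\Lambda$ and $\rB_1=A\Theta$. If $\log g_j\to\log g$ uniformly and the sequences $(\var_k\log g_j)_k$ have a common summable majorant, then the functions $\Lambda,A,\Theta$ of $g_j$ converge pointwise to those of $g$.
\end{lemma}

\begin{proof}
The variable $\log f_n(\BX_0^{n-1})$ differs from $\sum_{0\le i<n}\log g(X_i|\BX_{-\infty}^{i-1})$ by at most $V$. Hence
\[
H_n=-\sum_{0\le i<n}\bbP\big(\tL_t^{i+1}(\log g\cdot\tL_t^{n-i-1}1)\big)+O(Z_n).
\]
After division by $e^{n\Lambda}$ the summands are bounded, and they tend to $-A\Theta$ as $i,n-i\to\infty$. This proves the first assertion. For the second, the functions $\log h_t$ belonging to the $g_j$ are bounded and equicontinuous. Every limit point of the triples $(\Lambda,h_t,\rho_t)$ solves the eigenvalue problem for $g$, and that solution is unique.
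\end{proof}

\subsection{The Markovian case}

We need estimates for Markov chains that are uniform in the order. In this subsection $g$ has order at most $n$, $V(g)\le V$, and $t_0\in[0,t_+]$. Constants $c,C,C_k,\eta>0$ depend only on $V$, $t_+$, $\xi$ and the index shown. We write $\bbQ=\bbQ_{t_0}$ and
\[
T_k=S_k-k\Lambda'(t_0),\qquad\sigma^2=\Lambda''(t_0).
\]
As for any positive finite chain, $\bbQ(T_k)=0$ and $\sigma^2=\lim k^{-1}\Var_\bbQ S_k$. Under $\bbQ$, consecutive $n$-blocks form a Markov chain. Denote its transition matrix by $q$.

\begin{lemma}\label{moment}
We have $\sigma>0$ and $\bbQ\exp\big(|T_n|/(C\sigma\sqrt n)\big)\le C$.
\end{lemma}

\begin{proof}
Let $s^2=\Var_\bbQ S_n$. Conditioning on the first $n-k$ digits and using \eqref{QB}, we get $s^2\ge C_0^{-1}\Var_\bbQ S_k$ for $k\le n$. The case $k=1$ gives $s\ge c$. By \eqref{QB} again, $\bbQ(T_k^2|x)\le C_0^2s^2$, so
\[
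\bbQ(|T_k|>2C_0s\,|\,x)\le1/4\qquad\text{for all }k\le n\text{ and all }x.
\]
Stopping when $|T_k|$ first exceeds $4C_0s$, as in Ottaviani's inequality, gives
$\bbQ(\max_{k\le n}|T_k|>4C_0s\,|\,x)\le1/3$. Restarting at successive such times, we obtain
\[
\bbQ\big(|T_n|>i(4C_0s+2\|\xi\|)\big)\le3^{-i},\qquad i\ge1.
\]
It remains to check that $s\le C\sigma\sqrt n$. Given the even-numbered blocks, the odd-numbered ones are independent. By \eqref{QB}, each of their conditional laws dominates $C_0^{-3}\bbQ$. Hence $2n\sigma^2\ge C_0^{-3}s^2$.
\end{proof}

Let $\gamma$ be a real function of $x_{-n}^0$ with $\sum_{x_0}\gamma=0$, and put $g_w=g+w\gamma$. Objects belonging to $g_w$ are denoted by $\Lambda(w,t)$, $\bbQ_{w,t}$, and so on.

\begin{lemma}\label{holo}
Let $F$ depend on $n+1$ consecutive digits, with $\|F\|\le1$. The functions
\begin{equation}\label{list}
n\big[\Lambda(w,t)-\Lambda(t_0)-(t-t_0)\Lambda'(t_0)\big],\quad a(w,t),\quad\Theta(w,t),\quad\bbQ_{w,t}(F)
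\end{equation}
extend holomorphically, with modulus at most $C$, to the bidisc
\[
|w|\,n\|\gamma\|\le\eta,\qquad|t-t_0|\,\sigma\sqrt n\le\eta .
\]
Let $\chi(t)$ be the first function in \eqref{list} at $w=0$. On the same disc in $t$,
\begin{equation}\label{mgf}
\bbQ\,e^{(t-t_0)T_{Mn}}=b(t)e^{M\chi(t)}+O(e^{-cM}),\qquad M=1,2,\dots,
\end{equation}
where $b$ is holomorphic and $|b|\le C$.
\end{lemma}

\begin{proof}
Consider the matrix, indexed by $n$-blocks,
\[
\Gamma(\omega,\omega')=q(\omega,\omega')\,\frac{g_w(\omega'|\omega)}{g(\omega'|\omega)}\,e^{(t-t_0)T_n(\omega')}.
\]
The fraction is $1+O(\eta)$. By \eqref{QB} and Lemma \ref{moment}, $\|\Gamma-q\|\le C\eta$ in the operator norm of $\ell^\infty$. Also, \eqref{QB} is a Doeblin condition, so $\|q^M-\Pi_0\|\le2(1-C_0^{-1})^M$, where $\Pi_0F=\bbQ(F)1$. The resolvent of $q$ is thus uniformly bounded outside a small disc about $1$ and a disc $|z|<e^{-c}$.

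For small $\eta$, the Riesz projections now give a simple eigenvalue $\lambda=1+O(\eta)$ and a rank-one projection $\Pi=\Pi_0+O(\eta)$. Both are holomorphic in $(w,t)$, and
\[
\Gamma^M=\lambda^M\Pi+O(e^{-cM}).
\]
The same argument with $t=t_0=0$ shows that the stationary block law $\bbP_w$ is holomorphic in $w$, with $\|\bbP_w-\bbP\|_{\ell^1}=O(\eta)$.

For real $(w,t)$, Eqn \eqref{QB} shows that $\Gamma$ is a scalar multiple of $\tL_{w,t}^n$ conjugated by $h=h_{t_0}$. Consequently the first function in \eqref{list} is $\log\lambda$, and
\[
A(w,t)=\bbP_w\big(h\,\Pi(1/h)\big),\qquad\bbQ_{w,t}(F)=\lambda^{-1}\operatorname{tr}(\Pi\Gamma_F),
\]
where $\Gamma_F(\omega,\omega')=\Gamma(\omega,\omega')F(\omega\omega')$. These formulas provide the extensions. The trace is bounded because $\Pi$ has rank one. Next, $A(w,t)=A(0,t_0)+O(\eta)$ with $A(0,t_0)\in[e^{-V},e^V]$, so $\log A$ is bounded. Taking $F=-\log g_w$ covers $\Theta$. Finally, the left side of \eqref{mgf} equals $\bbQ(\Gamma^M1)$ at $w=0$.
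\end{proof}

Let $Y$ be one of $n\Lambda$, $a$, $\Theta$. Write $\Delta Y=Y(1,\cdot)-Y(0,\cdot)$ and $\dot Y=\partial_wY(0,\cdot)$, and suppose that $\eps:=n\|\gamma\|\le\eta/2$. Cauchy's estimates, first in $w$ and then in $t$, give at every point of $[0,t_+]$
\begin{equation}\label{cauchy}
\begin{aligned}
|(\Delta Y)^{(k)}|+|\dot Y^{(k)}|&\le C_k\,\eps\,(n\Lambda'')^{k/2},\\
|(\Delta Y-\dot Y)^{(k)}|&\le C_k\,\eps^2(n\Lambda'')^{k/2},\qquad k\ge0.
\end{aligned}
\end{equation}
By linearity, the bound for $\dot Y$ holds for every $\eps$. The case $Y=n\Lambda$, $k=2$ reads
\begin{equation}\label{ratio}
\Lambda''(1,t)=\Lambda''(0,t)\,(1+O(\eps)).
\end{equation}

\subsection{Regularity of the rates}

\begin{proof}[Proof of Theorem \ref{main}(I)]
Obtain $g_j$ from $g$ by replacing all digits before position $-4^j$ by a fixed letter. Then $V(g_j)\le V(g)$, $\var_k\log g_j\le\var_k\log g$, and $4^j\|g_j-g_{j-1}\|=O(\delta_j)$. Let $\Lambda_j,a_j,\Theta_j$ belong to $g_j$.

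For all $j$ beyond a large $j_0$, apply \eqref{cauchy} and \eqref{ratio} to $g_{j-1}$, with $n=4^j$ and $\gamma=g_j-g_{j-1}$. The function $\Lambda_{j_0}''$ is continuous and positive, and $\sum\delta_j<\infty$. So by \eqref{ratio} the functions $\Lambda_j''$ converge uniformly on $[0,t_+]$ to a positive limit. In particular they are bounded. Hence \eqref{cauchy} bounds the $k$th derivatives of
\[
4^j(\Lambda_j-\Lambda_{j-1}),\qquad a_j-a_{j-1},\qquad\Theta_j-\Theta_{j-1}
\]
by $C_k2^{jk}\delta_j$. By Lemma \ref{basic}, $a,\Theta\in\cB(\delta)$, and so $\rB_1=e^a\Theta\in\cB(\delta)$.
\end{proof}

Call $G\in C^2(J)$ \emph{admissible} if $G''>0$ on $J$ and $t_-G'(t_-)>G(t_-)$. Since $\Lambda(0)=0$, the proof has also shown that
\begin{equation}\label{prim}
\rB_0\text{ is admissible and belongs to }\cB\big((4^{-j}\delta_j)_j\big).
\end{equation}

\section{Processes with a prescribed secondary rate}

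Given the constant $\kappa$ of the gauge, fix an even integer $R>8$ with $4^{1-R/8}<\kappa$. For $U\in C^R(J)$ set
\[
\|U\|_n=\max_{0\le k\le R}n^{-k/2}\|U^{(k)}\|.
\]
In Sections 4.1 and 4.2 the alphabet is $\{-1,1\}$, $\xi(x)=\beta x$ with a fixed $\beta>0$, and
\[
g(x_0|x_{-\infty}^{-1})=\tfrac12\big(1+x_0\,u(x_{-\infty}^{-1})\big).
\]
For the fair coin, $a=0$ and $\Lambda(t)=\ell(t):=\log\cosh\beta t$. In these two subsections, constants $c,C$ depend only on $\beta$, $J$ and $R$.

\subsection{One correction step}

Put $\eta_0=\frac1{12}\tanh\beta t_-$. A kernel of finite order is \emph{tame} if
\[
V(g)\le2,\qquad\|u\|\le\eta_0,\qquad\tfrac12\le\Lambda''/\ell''\le2\ \text{ on }[0,t_+].
\]
Let $\zeta=x_0/(1+x_0u)$ and $z(t)=\bbQ_t(\zeta)$. For a tame kernel we have $|\zeta-x_0|\le2\eta_0$, $\Lambda'(t)=\beta\bbQ_t(x_0)$ and $|\Lambda'(0)|\le\beta\eta_0$. Hence
\begin{equation}\label{sep}
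\Lambda'(t)-\Lambda'(0)\ge6\beta\eta_0,\qquad z(t)\ge3\eta_0\qquad(t\in J).
\end{equation}

We begin with a statistic that has a prescribed mean under each $\bbQ_t$, $t\in J$, and is negligible under $\bbP$.

\begin{lemma}\label{stat}
Let $g$ be tame of order at most $n$, let $\|U\|_n\le1$, and let $N=Mn$ with an integer $M\ge1$. There is a function $r$ of $RN$ consecutive digits such that
\[
\|r\|\le C,\qquad\bbP(|r|)\le CM^{-R/2},\qquad|z(t)\bbQ_t(r)-U(t)|\le CM^{-R/2}\quad(t\in J).
\]
\end{lemma}

\begin{proof}
Define $\psi$ on $\Lambda'(J)$ by $\psi(\Lambda'(t))=U(t)/z(t)$. By Lemma \ref{holo}, for $1\le k\le R$,
\[
|z^{(k)}|\le Cn^{k/2},\qquad|\Lambda^{(k+1)}|\le Cn^{(k-1)/2}.
\]
Since $z,\Lambda''\ge c$, the chain rule gives $|\psi^{(k)}|\le Cn^{k/2}$ for $0\le k\le R$. Extend $\psi$ to $\bbR$ by its Taylor polynomials of degree $R$ at the two endpoints, cut off smoothly within distance $3\beta\eta_0/\sqrt n$. The bounds persist. By \eqref{sep}, $\psi$ vanishes within distance $3\beta\eta_0$ of $\Lambda'(0)$.

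Let $c_1,\dots,c_R$ solve the Vandermonde system $\sum_kc_k=1$ and $\sum_kc_kk^{-i}=0$ for $1\le i<R$. Put
\[
r=\sum_{k=1}^Rc_k\,\psi\Big(\frac{S_{kN}}{kN}\Big).
\]
Fix $t_0\in J\cup\{0\}$ and let $Y_k=\sqrt n\,\big(S_{kN}/(kN)-\Lambda'(t_0)\big)=T_{kN}/(kM\sqrt n)$. Differentiate \eqref{mgf}, with $kM$ in place of $M$, at $t=t_0$ in the variable $(t-t_0)\sqrt n$. Since $\chi$ has a double zero at $t_0$,
\[
\bbQ_{t_0}(Y_k^l)=\sum_{l/2\le i\le l}\alpha_{l,i}\,(kM)^{-i}+O(e^{-cM}),\qquad1\le l\le R,
\]
where the $\alpha_{l,i}$ are bounded and do not depend on $k$ or $M$. Thus $\sum_kc_k\bbQ_{t_0}(Y_k^l)=O(e^{-cM})$ for $1\le l<R$, and $\bbQ_{t_0}(Y_k^R)=O(M^{-R/2})$.

Taylor's formula for $\psi$ at $\Lambda'(t_0)$, with remainder $O(Y_k^R)$, now gives
$\bbQ_{t_0}(r)=\psi(\Lambda'(t_0))+O(M^{-R/2})$. For $t_0=0$ we have $|r|\le C\sum_kY_k^R$, which bounds $\bbP(|r|)$.
\end{proof}

For a function $v$ of finitely many past digits, let $\dot\Lambda[v]$ and $\dot a[v]$ be the derivatives of $\Lambda$ and $a$ at $w=0$ along $u+wv$. This corresponds to $\gamma=x_0v/2$. The next lemma supplies one perturbation that adjusts $\Lambda$, and another that adjusts $a$ while barely affecting $\Lambda$.

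\begin{lemma}\label{step}
In the setting of Lemma \ref{stat}, assume that $n^{-1/2}\le t_+-t_-$, and put $n'=4^RN$. There are functions $v^0,v^1$ of $x_{-n'}^{-1}$, bounded by $C$, such that
\begin{equation}\label{stepeq}
\big\|\dot\Lambda[v^0]-U\big\|_{n'}+\big\|\dot\Lambda[v^1]\big\|_{n'}+\big\|N^{-1}\dot a[v^1]-U\big\|_{n'}\le CM^{-R/4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $r_i=r(\BX_{i-RN}^{i-1})$. For $\zeta$ and $v$, a subscript $i$ denotes the translate to time $i$. Define
\[
v^0_i=r_{i-N},\qquad v^1_i=r_{i-N}-r_{i-2N}.
\]
Put $\tau=M^{-R/2}$ and fix $t\in J$. We first show that the three functions in \eqref{stepeq} are $O(\tau)$ at $t$, and then pass to their derivatives.

\smallskip
\emph{First variations.} Let $\bbP^T=e^{tS_T}\bbP/Z_T$, where $T$ is a large multiple of $n$. Since $\partial_w\log g_w|_{w=0}=\zeta v$,
\begin{equation}\label{firstvar}
\dot\Lambda[v]=\bbQ_t(\zeta v),\qquad
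\dot a[v]=\lim_{T\to\infty}\Big[\sum_{-\infty<i<T}\bbP^T(\zeta_iv_i)-T\,\bbQ_t(\zeta v)\Big].
\end{equation}
The first formula is the usual derivative of a Perron eigenvalue. In the second, the sum equals $\partial_w\log Z_T$. To see this, start the chain from a fixed past at time $-L$, differentiate, and let $L\to\infty$. The terms decay exponentially as $i\to-\infty$, uniformly in $L$, because $\zeta_i$ has zero conditional mean given its past. The limit in $T$ commutes with $\partial_w$ because $\log Z_T-T\Lambda\to a$ uniformly for complex $w$ near $0$.

\smallskip
\emph{Mixing.} Under each of $\bbP$, $\bbQ_t$, $\bbP^T$, the $n$-blocks form a Markov chain, inhomogeneous in the last case. Any two rows of a transition matrix agree within a factor $C_0$. We use three facts.
\begin{itemize}
\item[(a)] Under each of these laws, functions bounded by $1$ that depend on two intervals at distance $d$ have covariance $O(e^{-cd/n})$. This is Doeblin's contraction.
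\item[(b)] If $\|F\|\le1$ and $F$ depends on $\BX_d^{T-d-1}$, then $\bbP^T(F)=\bbQ_t(F)+O(e^{-cd/n})$. Indeed, given the negative-time digits, $\bbP^T$ on $\BX_0^{T-1}$ is $\bbQ_t$ reweighted by $1/h_t(\BX_{T-n}^{T-1})$, so the same contraction applies.
\item[(c)] On the negative-time digits, $d\bbP^T/d\bbP=\tL_t^T1/Z_T$. This is a function of $\BX_{-n}^{-1}$ bounded by $e^2$.
\end{itemize}
The variable $\zeta_i$ depends only on $\BX_{i-n}^i$. By (a) and Lemma \ref{stat},
\begin{equation}\label{bulk}
\dot\Lambda[v^0]=z\,\bbQ_t(r)+O(e^{-cM})=U+O(\tau),\qquad\dot\Lambda[v^1]=\bbQ_t(\zeta v^1)=O(e^{-cM}).
\end{equation}

\smallskip
\emph{The boundary term.} Put $\mu_i=\bbP^T(r_i)$ and $I_i=\bbP^T(\zeta_iv_i^1)$. By (a),
\[
I_i=\bbP^T(\zeta_i)\,(\mu_{i-N}-\mu_{i-2N})+O(e^{-cM}).
\]
By (b), $\mu_i=\bbQ_t(r)+O(e^{-cM})$ for $(R+1)N\le i\le T-N$. By (c), $\bbP^T(|r_i|)=O(\tau)$ for $i\le0$. We split the sum in \eqref{firstvar} into five ranges.
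\begin{enumerate}
\item For $i<-N$, we have $\bbP(\zeta_iv_i^1)=0$, so (a) and (c) give $|I_i|\le Ce^{-c|i|/n}$. These terms add up to $O(ne^{-cM})$.
\item For $-N\le i<N$, both statistics in $v_i^1$ use negative times only. Hence $I_i=O(\tau)$.
\item For $N\le i<(R+3)N$, (b) gives $\bbP^T(\zeta_i)=z+O(e^{-cM})$. The sum over this range telescopes to
\[
z\Big[\sum_{(R+1)N\le i<(R+2)N}\mu_i-\sum_{-N\le i<0}\mu_i\Big]+O(Ne^{-cM})=N\big(U+O(\tau)\big).
\]
\item For $(R+3)N\le i<T-N$, (b) shows that the numbers $|I_i-\bbQ_t(\zeta v^1)|$ add up to $O(ne^{-cM})$, uniformly in $T$.
\item For $T-N\le i<T$, both $\mu_{i-N}$ and $\mu_{i-2N}$ equal $\bbQ_t(r)+O(e^{-cM})$. Hence $I_i=O(e^{-cM})$.
\end{enumerate}
Of the $T$ copies of $\bbQ_t(\zeta v^1)$ in \eqref{firstvar}, all but $(R+4)N$ were used in range 4. The rest contribute $O(Ne^{-cM})$ by \eqref{bulk}. Altogether, $N^{-1}\dot a[v^1]=U+O(\tau)$.

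\smallskip
\emph{Derivatives.} Let $Y$ be $\dot\Lambda[v^0]$ or $N^{-1}\dot a[v^1]$. Take any subinterval of $J$ of length $(n')^{-1/2}$ and rescale it to length $1$. By \eqref{cauchy} with order $n'$, we have $|Y^{(2R)}|\le C$ in the new variable. In the same variable, $U$ is within $O(\tau)$ in $C^R$ of its Taylor polynomial $p$ of degree $R-1$. So $y=Y-p$ satisfies $\|y\|\le C\tau$ and $\|y^{(2R)}\|\le C$. The Landau--Kolmogorov inequality
\[
\|y^{(k)}\|\le C\big(\|y\|+\|y\|^{1-k/(2R)}\|y^{(2R)}\|^{k/(2R)}\big)
\]
gives $\|y^{(k)}\|\le C\sqrt\tau$ for $k\le R$. Thus $\|Y-U\|_{n'}\le CM^{-R/4}$. For $\dot\Lambda[v^1]$ the argument is the same, with $p=0$.
\end{proof}

\subsection{The binary case}

\begin{proposition}\label{binary}
There is $\eta_1=\eta_1(\beta,J,\kappa)>0$ with the following property. Let $\delta$ be a gauge with constant $\kappa$. Suppose that $2^{-j_0}\le t_+-t_-$ and $\sum_{j\ge j_0}\delta_j\le\eta_1$, and let $G_j,K_j\in C^R(J)$ satisfy
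\begin{equation}\label{data}
4^j\|G_j\|_{4^j}+\|K_j\|_{4^j}\le\delta_j,\qquad j\ge j_0.
\end{equation}
Then some binary RP in $\cG(\delta)$, with $\|\log g\|\le2$, has
\[
\Lambda=\ell+\sum_{j\ge j_0}G_j,\qquad a=\sum_{j\ge j_0}K_j\qquad\text{on }J.
\]
\end{proposition}

\begin{proof}
Take a large integer $m$, to be fixed below, and put $M=4^{m-R}$, $j_i=j_0+im$, $n_i=4^{j_i}$. Thus $n_{i+1}=4^RMn_i$. We construct tame kernels $g_i$ of order at most $n_i$, starting from the fair coin $g_0$. Define the errors
\[
U_i=\ell+\sum_{j_0\le j\le j_i}G_j-\Lambda_i,\qquad W_i=\sum_{j_0\le j\le j_i}K_j-a_i,
\]
and their sizes $x_i=n_i\|U_i\|_{n_i}$ and $y_i=\|W_i\|_{n_i}$.

Apply Lemma \ref{step}, extended by homogeneity, to $U_i$ and to $W_i$. Obtain $g_{i+1}$ by adding to $u$ the function
\[
v_{(i)}=v^0[U_i]+(Mn_i)^{-1}v^1[W_i].
\]
Then $\eps_i:=n_{i+1}\|v_{(i)}\|\le C(Mx_i+y_i)$. As long as $\eps_i$ is small, \eqref{stepeq} and \eqref{cauchy} give
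\begin{align*}
x_{i+1}&\le CM^{-R/4}(Mx_i+y_i)+C\eps_i^2+C_m\delta_{j_{i+1}},\\
y_{i+1}&\le CMx_i+CM^{-R/4}y_i+C\eps_i^2+C_m\delta_{j_{i+1}}.
\end{align*}
Here $CMx_i$ bounds $\dot a[v^0[U_i]]$, and $C\eps_i^2$ bounds the non-linear remainders. The last terms account for the new $G_j,K_j$, and $C_m$ may depend on $m$ and $\kappa$.

Put $s_i=M^{R/8}x_i+y_i$. Then $\eps_i\le Cs_i$ and, after enlarging $C_m$,
\[
s_0\le C_m\delta_{j_0},\qquad s_{i+1}\le CM^{1-R/8}s_i+C_ms_i^2+C_m\delta_{j_{i+1}}.
\]
The constant $C$ does not depend on $m$. By the choice of $R$, we can fix $m$ so that $CM^{1-R/8}\le\kappa^m/4$. Next take $\eta_1$ with $2C_m^2\eta_1\le\kappa^m/4$. Since $\kappa^m\delta_{j_i}\le\delta_{j_{i+1}}$, the bound $s_i\le2C_m\delta_{j_i}$ passes from $i$ to $i+1$.

At every stage, the sum of the $\eps_i$ used so far is at most $2CC_m\eta_1$. This sum bounds $\|u\|$ and $\frac12\sum_k\var_ku$. By \eqref{ratio}, it also bounds $|\log(\Lambda''/\ell'')|$ up to a constant factor. So, for small enough $\eta_1$, every $\eps_i$ is small and every new kernel is tame. The induction continues indefinitely.

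Let $u=\sum_iv_{(i)}$. For this sum and for all its partial sums,
\[
\var_{4^j}u\le2\sum_{i:\,j_{i+1}>j}\|v_{(i)}\|\le C'_m\sum_{l>j}4^{-l}\delta_l\le C'_m4^{-j}\delta_j,
\]
because $\delta_l\le2^{l-j}\delta_j$. The limiting RP therefore lies in $\cG(\delta)$. Since $U_i,W_i\to0$, Lemma \ref{basic} identifies its $\Lambda$ and $a$.
\end{proof}

\subsection{The general case}

Proposition \ref{binary} handles the small rough parts of the rates. We produce the large smooth parts with additional components. For independent RPs whose functions $\xi$ are added, the functions $\Lambda$, $a$ and $\Theta$ add as well. Adding a constant to $\xi$ adds a linear function to $\Lambda$ and leaves $a$ and $\Theta$ unchanged.

\begin{lemma}\label{markov}
Let $G\in C^\infty(J)$ be admissible and let $\eps_0>0$. There are a finite Markov chain with positive transitions and a WF for which $\|\Lambda-G\|_{C^R(J)}<\eps_0$ and $A(1+\Theta)<\eps_0$ on $J$.
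\end{lemma}

\begin{proof}
Take $\alpha,\alpha'>0$ and consider the chain on $\{0,1\}$ with transition matrix $I+\eps\mathtt D$, where
\[
\mathtt D=\begin{pmatrix}-\alpha&\alpha\\ \alpha'&-\alpha'\end{pmatrix},\qquad\xi(x)=\eps x.
\]
Its stationary law $\pi$ does not depend on $\eps$. The matrix $(\tL_t-I)/\eps$ is analytic in $(\eps,t)$ and equals $\mathtt D+t\operatorname{diag}(0,1)$ at $\eps=0$. The top eigenvalue of the latter is simple and equals
\[
\lambda(t)=\tfrac12\Big(t-\alpha-\alpha'+\sqrt{(t-s)^2+\rho^2}\Big),\qquad s=\alpha'-\alpha,\quad\rho^2=4\alpha\alpha'.
\]
Hence $\Lambda/\eps\to\lambda$ in $C^R(J)$ as $\eps\to0$.

The limiting matrix is self-adjoint in $L_2(\pi)$. So $A(t)\to\langle1,\mathbf e_t\rangle_\pi^2$ uniformly on $J$, where $\mathbf e_t$ is the unit top eigenvector. This limit is less than $1$ on $J$, since the constant vector is not an eigenvector when $t\ne0$. Also, $\Theta=O(\log(1/\eps))$. Therefore, for any $d>0$, the product of $\lfloor d/\eps\rfloor$ independent copies satisfies
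\begin{equation}\label{copies}
\Lambda\to d\lambda\ \text{ in }C^R(J),\qquad A(1+\Theta)\to0\ \text{ uniformly on }J.
\end{equation}

Now $\lambda(0)=0$ and $\lambda''(t)=\frac12\rho^2((t-s)^2+\rho^2)^{-3/2}$. This is an approximate identity centred at $s$, and all $s\in\bbR$, $\rho>0$ are available. By admissibility, $G''$ extends to a smooth compactly supported function $k\ge0$ with
\[
\int_0^{t_-}s\,k(s)\,ds=t_-G'(t_-)-G(t_-).
\]
(Cut off $G''$ close to $J$, and add a bump in $(0,t_-)$.) Then, on $J$, $G(t)$ differs from $\int_0^t(t-s)k(s)\,ds$ by a multiple of $t$.

Convolve $k$ with the approximate identity and take Riemann sums. This approximates $k$ in $C^R[0,t_+]$ by a finite sum $\sum d_i\lambda_i''$ with $d_i>0$. So $\sum d_i\lambda_i$, plus a multiple of $t$, approximates $G$ in $C^R(J)$. Take the product of the corresponding chains from \eqref{copies} and add a constant to $\xi$.
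\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(II)]
Let $F_0$ be the given primary rate. By \eqref{prim}, and since $\log F\in\cB(\delta)$, we can write $F_0=\sum G_j$ and $\log F=\sum K_j$ with smooth terms. After multiplying $\delta$ by a constant, the bound in \eqref{data} holds for all $j$.

Choose $\beta$ so small that $F_0-2\ell$ is admissible. Then choose $j_0$ so large that it meets the requirements of Proposition \ref{binary} and that
\[
G:=\sum_{j\le j_0}G_j-2\ell
\]
is admissible. This is possible because $\sum G_j$ converges in $C^2$. Put $K=\sum_{j\le j_0}K_j$. The new RP has four components, of which the first three are independent.

\smallskip
\emph{A Markov chain.} Take the chain of Lemma \ref{markov} for $G$, with functions $\Lambda_*,A_*,\Theta_*$. For small $\eps_0$,
\[
4^{j_0}\|G-\Lambda_*\|_{4^{j_0}}\le\delta_{j_0}/2,\qquad E:=e^K/A_*-\Theta_*-\log2>3\ \text{ on }J.
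\]

\emph{A fair coin}, with $\xi(x)=\beta x$. Under $\bbQ_t$ its digits are IID and equal $1$ with probability $p(t)=e^{\beta t}/(2\cosh\beta t)$. Write $E(t)=\widetilde E(p(t))$, where $\widetilde E>3$ is smooth on $[0,1]$. Let $\hat p_L$ be the proportion of ones among the last $L$ digits of the coin. Then $E_L(t):=\bbQ_t\widetilde E(\hat p_L)$ is the Bernstein polynomial of $\widetilde E$ evaluated at $p(t)$. Bernstein polynomials of a smooth function converge with all derivatives \cite{Lo}. So we can fix $L$ such that
\[
F_*:=A_*(\Theta_*+\log2+E_L)\quad\text{satisfies}\quad\|K-\log F_*\|_{4^{j_0}}\le\delta_{j_0}/2.
\]

\emph{A binary RP.} Apply Proposition \ref{binary}, with $G-\Lambda_*$ and $K-\log F_*$ as the terms of index $j_0$, and with $G_j,K_j$ for $j>j_0$. We obtain a kernel $g_\circ$ such that, on $J$,
\[
\Lambda_\circ=F_0-\ell-\Lambda_*,\qquad A_\circ=F/F_*.
\]

\emph{An unweighted noise digit.} This component cancels the unknown function $\Theta_\circ$. The variable $\mathsf s=\widetilde E(\hat p_L)+\log g_\circ$ is bounded and at least $1$. Choose an integer $D$ with $\log D>\sup\mathsf s$. On $\{1,\dots,D\}$, the proper mixtures of a point mass and the uniform law form a positive family $P_s$, smoothly parametrised by its entropy $s\in(0,\log D)$. At each time, after drawing the first three components, draw a fourth digit from $P_{\mathsf s}$. Let $\xi$ ignore this digit.

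\smallskip
For $k\ge L$, the $k$th variation of $\log P_{\mathsf s}$ is $O(\var_k\log g_\circ)$. So the four-component RP lies in $\cG(\delta)$. The noise changes neither $Z_n$ nor $h_t$. By \eqref{QB}, its conditional law under $\bbQ_t$ is still $P_{\mathsf s}$, so it adds $\bbQ_t(\mathsf s)=E_L-\Theta_\circ$ to $\Theta$. By Lemma \ref{basic}, on $J$,
\begin{align*}
\rB_0&=\Lambda_*+\ell+\Lambda_\circ=F_0,\\
\rB_1&=A_*A_\circ\big(\Theta_*+\log2+\Theta_\circ+E_L-\Theta_\circ\big)=A_\circ F_*=F.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The relation $H_n\asymp ne^{n\rB_0}$ fails at $\theta=1$, as a renewal chain of Hofbauer's type \cite{Ho} shows. On $\{0,1\}$, let $\xi(x)=x$ and $g(1|x)=\frac12\,\frac{k+1}{k+3}$, where $k$ is the length of the current run of ones. Then $\var_n\log g=O(1/n)$. After a zero, $k$ ones follow with probability $2^{1-k}/((k+1)(k+2))$, and the stationary probability of $k$ ones has the same order. For $e^t>4$, summation over runs gives $\sum_nZ_n(2e^{-t})^n<\infty$. The word consisting of ones then shows that $\rB_0=t-\log2$. Since $H_n\le CnZ_n$, we get $\rB_1=0$.
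\end{remark}

\section{Rates for finitely dependent processes}

\subsection{A general statement}

\begin{proof}[Proof of Theorem \ref{findep}(I)]
We may assume that $k\ge1$.

\smallskip
\emph{The primary rate.} We use a renewal expansion of a standard kind. Fix a real $t_0$ and put $b=\frac12\inf e^{t_0\xi}$. For a word $\omega\in\{0,1\}^n$, let
\[
w_t(\omega)=\bbE\Big[\prod_{i:\,\omega_i=0}b\prod_{i:\,\omega_i=1}\big(e^{t\xi(X_i)}-b\big)\Big],
\qquad\text{so that}\quad Z_n=\sum_{|\omega|=n}w_t(\omega).
\]
By $k$-dependence, $w_t(\omega\omega')=w_t(\omega)w_t(\omega')$ whenever $\omega$ ends in $k$ zeros. Let $W(z,t)$ be the sum of $w_t(\omega)z^{|\omega|}$ over words containing no run of $k$ zeros. Let $U(z,t)$ be the same sum over words whose first such run is at the end. Then
\[
\sum_{n\ge0}Z_nz^n=\frac{W}{1-U}.
\]

Take $t=t_0$. Given $\BX$, the product in $w_t$ is $e^{tS_n}$ times the law of independent digits, each of which is $0$ with probability at least some $c>0$. Hence the coefficients satisfy $W_n\le(1-c^k)^{\lfloor n/k\rfloor}Z_n$ and $U_n\le b^kW_{n-k}$. So $U$ and $W$ converge in a disc strictly larger than the disc of convergence $|z|<z_0$ of $\sum Z_nz^n$. It follows that $U(z_0,t_0)=1$. As $U_k,U_{k+1}>0$, this is the only zero of $1-U$ in $|z|\le z_0$, and it is simple. Therefore
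\[
Z_n\sim Ae^{n\Lambda},\qquad\Lambda=-\log z_0,\qquad A=\frac{W(z_0,t_0)}{z_0\,\partial_zU(z_0,t_0)}>0.
\]
For complex $t$ near $t_0$ we have $|w_t(\omega)|\le e^{C|t-t_0||\omega|}w_{t_0}(\omega)$. Thus $U$ and $W$ are jointly holomorphic near $(z_0,t_0)$. By the implicit function theorem, $\rB_0=\Lambda$ and $A$ are analytic.

\smallskip
\emph{The weighted process.} For a finite interval $I$, let $\bbP_t^I$ be $\bbP$ reweighted by $\exp(t\sum_{i\in I}\xi(X_i))$ and normalised. Let $I'\subset I$ be a subinterval. Deleting the weights at the $k$ sites on each side of $I'$ changes $\bbP_t^I$ by a bounded factor, and makes the remaining outer weights independent of the digits in $I'$. So $\bbP_t^I$ and $\bbP_t^{I'}$ agree on these digits within a factor $C$, locally uniformly in $t$.

Average $\bbP_t^I$ over the intervals $I\ni0$ of length $L$. As $L\to\infty$, take a weak-$*$ limit point of the densities on each finite window. This gives a stationary law $\bbQ_t$ with
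\begin{equation}\label{comp}
C^{-1}\le\frac{d\bbQ_t}{d\bbP_t^{[0,n)}}\le C\quad\text{on }\sigma(\BX_0^{n-1}),\qquad n\ge1.
\end{equation}
The same deletion shows that $\bbQ_t(E\cap E')\ge c\,\bbQ_t(E)\bbQ_t(E')$ for events depending on finite intervals more than $k$ apart. Approximating an invariant event and its complement by such events, we see that $\bbQ_t$ is ergodic.

Any stationary law satisfying \eqref{comp} is absolutely continuous relative to $\bbQ_t$, and hence equals it. Apply this to the limit points of $\bbQ_{t'}$ as $t'\to t$. It follows that the finite-dimensional laws of $\bbQ_t$ are setwise continuous in $t$.

\smallskip
\emph{The secondary rate.} Let $\bar\nu=\nu/\nu(\cX)$, let $q_n$ be the density of $\BX_0^{n-1}$ under $\bbQ_t$ relative to $\bar\nu^n$, and put $D_n(t)=\bbQ_t(\log q_n)$. These relative entropies are non-negative, superadditive in $n$, and lower semicontinuous in $t$. Hence
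\[
D(t)=\lim_nD_n(t)/n=\sup_nD_n(t)/n\in[0,\infty]
\]
is lower semicontinuous.

If $D(t)<\infty$, the Shannon--McMillan theorem for densities of an ergodic RP \cite{Mo,Ba} says that $n^{-1}\log q_n\to D(t)$ in $L_1(\bbQ_t)$. By \eqref{comp},
\[
n^{-1}\,\bbP_t^{[0,n)}(\log q_n)\to D(t).
\]
This remains true if $D(t)=\infty$. Indeed, $\bbQ_t((\log q_n)^-)\le1$, so $\bbP_t^{[0,n)}(\log q_n)\ge C^{-1}D_n-C$.

Again by \eqref{comp},
\[
-\log f_n=n\log\nu(\cX)-\log q_n+tS_n-\log Z_n+O(1).
\]
By convexity, $\bbP_t^{[0,n)}(S_n)/n=(\log Z_n)'/n\to\Lambda'$. Since $H_n=Z_n\,\bbP_t^{[0,n)}(-\log f_n)$, we conclude that
\[
\rB_1(t)=A(t)\big[\log\nu(\cX)+t\Lambda'(t)-\Lambda(t)-D(t)\big].
\]
This function is upper semicontinuous.
\end{proof}

\subsection{One-dependent examples}

\begin{proof}[Proof of Theorem \ref{findep}(II)]
Choose a real $K\ge1+\sup F$ and write $p=e^t/(2\cosh t)$. Define $\Phi(p)=K-F(t)$ on $(0,1)$, and $\Phi(0)=\Phi(1)=1$. Then $\Phi\ge1$ is lower semicontinuous, so it is the increasing limit of continuous functions $\Phi_j\ge1$, $j\ge1$. Approximate $\Phi_j-2^{-j}$ by a polynomial to within $2^{-j-3}$ and take successive differences. This represents $\Phi$ as a sum of polynomials that are strictly positive on $[0,1]$.

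A strictly positive polynomial has positive Bernstein coefficients in all large degrees, and raising the degree does not increase the largest coefficient. Splitting each polynomial into finitely many equal parts, we obtain
\[
\Phi(p)=\sum_{j\ge1}\bbE_p\,\kappa_j(W_1,\dots,W_{n_j}),\qquad0\le\kappa_j<\log2,\qquad n_1<n_2<\cdots.
\]
Here, under $\bbE_p$, the $W_i$ are IID signs that equal $1$ with probability $p$. Define functions $u_j$ with values in $[0,1)$ by
\[
\tfrac12(1+u_j)\log(1+u_j)+\tfrac12(1-u_j)\log(1-u_j)=\kappa_j.
\]

A digit of our RP is a countable family of signs,
\[
X_i=\big(W_i;\ Y_i^{j,l},\ j\ge1,\ 0\le l<n_j\big).
\]
Let $\nu$ be $e^K$ times the uniform measure on this compact space, and let $\xi(X_i)=W_i$. The $W_i$ are independent fair signs. The other signs are partitioned into the groups $(Y_{i+l}^{j,l},\,0\le l<n_j)$, indexed by $(i,j)$. Given all the $W$'s, the groups are independent, and group $(i,j)$ has density
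\begin{equation}\label{parity}
1+u_j(W_i,\dots,W_{i+n_j-1})\prod_{0\le l<n_j}Y_{i+l}^{j,l}
\end{equation}
relative to fair signs. This defines a stationary RP.

Any proper subset of a group consists of independent fair signs, whatever the $W$'s are. Every group whose window contains time $0$ has a member at time $0$. Hence, given the $W$'s, the $Y$'s at negative times and those at positive times are independent. Their laws depend only on $(W_i,i<0)$ and on $(W_i,i>0)$, respectively. So the RP is $1$-dependent.

For the same reason, $f_n$ equals $e^{-Kn}$ times the finite product of the factors \eqref{parity} whose windows lie in $[0,n)$. Given the $W$'s, the logarithm of such a factor has mean $\kappa_j(W_i,\dots,W_{i+n_j-1})$. Thus $Z_n=\cosh^nt$ and
\[
\frac{H_n(t)}{n\cosh^nt}=K-\sum_j\frac{(n-n_j+1)^+}{n}\,\bbE_p\kappa_j\ \longrightarrow\ K-\Phi(p)=F(t),
\]
by monotone convergence.
\end{proof}

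\begin{remark}
These examples use infinitely many signs per digit. We do not know whether a finitely dependent RP on a \emph{finite} alphabet, with a positive WF, can have a non-analytic secondary rate.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Ba} A.~R. Barron. The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem. \emph{Ann. Probab.} 13 (1985), 1292--1303.
\bibitem{Bu} P.~L. Butzer. Linear combinations of Bernstein polynomials. \emph{Canad. J. Math.} 5 (1953), 559--567.
\bibitem{CO} M. Cassandro, E. Olivieri. Renormalization group and analyticity in one dimension: a proof of Dobrushin's theorem. \emph{Comm. Math. Phys.} 80 (1981), 255--269.
\bibitem{Do} R.~L. Dobrushin. Analyticity of correlation functions in one-dimensional classical systems with slowly decreasing potentials. \emph{Comm. Math. Phys.} 32 (1973), 269--289.
\bibitem{DM} R.~L. Dobrushin, M.~R. Martirosyan. Nonfinite perturbations of Gibbs fields. \emph{Theoret. Math. Phys.} 74 (1988), 10--20.
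\bibitem{EF} A.~C.~D. van Enter, R. Fern\'andez. A remark on different norms and analyticity for many-particle interactions. \emph{J. Stat. Phys.} 56 (1989), 965--972.
\bibitem{Ho} F. Hofbauer. Examples for the nonuniqueness of the equilibrium state. \emph{Trans. Amer. Math. Soc.} 228 (1977), 223--241.
\bibitem{HNP} O. Holtz, F. Nazarov, Y. Peres. New coins from old, smoothly. \emph{Constr. Approx.} 33 (2011), 331--363.
\bibitem{HLT} X. Hou, W. Lin, X. Tian. Complete realization of multifractal entropy spectra and pressure functions. arXiv:2605.20617.
\bibitem{KO} M.~S. Keane, G.~L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4 (1994), 213--219.
\bibitem{KSS} M. Kelbert, I. Stuhl, Y. Suhov. Weighted entropy: basic inequalities. arXiv:1710.10798.
\bibitem{KQ} T. Kucherenko, A. Quas. Flexibility of the pressure function. arXiv:2108.00451.
\bibitem{Lo} G.~G. Lorentz. \emph{Bernstein Polynomials}. University of Toronto Press, 1953.
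\bibitem{MP} L. Ma, M. Pollicott. Rigidity of pressures of H\"older potentials and the fitting of analytic functions via them. arXiv:2210.16794.
\bibitem{Mo} S.-T.~C. Moy. Generalizations of Shannon--McMillan theorem. \emph{Pacific J. Math.} 11 (1961), 705--714.
\bibitem{Ru} D. Ruelle. \emph{Thermodynamic Formalism}. Addison-Wesley, 1978.
\bibitem{SS} Y. Suhov, I. Stuhl. Weighted information and entropy rates. arXiv:1612.09169.
\bibitem{Tr} H. Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.
\bibitem{Wa} P. Walters. Ruelle's operator theorem and $g$-measures. \emph{Trans. Amer. Math. Soc.} 214 (1975), 375--387.
\end{thebibliography}

\end{document}
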